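# Variance Reduction under the Kurdyka–Łojasiewicz Inequality: A Sharp Threshold for Almost Sure Convergence of the Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods such as SVRG, SAGA, SARAH and PAGE use a constant step size but descend only in expectation. For deterministic descent methods, the Kurdyka–Łojasiewicz (KŁ) inequality forces bounded iterates to converge to a single critical point. We determine when this remains true almost surely under expected descent. The answer depends on the KŁ exponent $\theta$ and on the *gain* $\nu$, the fraction of the descent that the errors can undo on average. Expected descent requires only $\nu<1$. We prove that bounded iterates converge almost surely if $\nu+\theta<1$, and that the step lengths are $p$-summable for every $p>2-(1-\nu)/\theta$. Both thresholds are sharp. This gives convergence of the iterates for the proximal versions of all four methods, with nonconvex regularizers, under a step size bound that involves $\theta$. The dependence on $\theta$ is necessary. However small the step size and the dissimilarity of the components are, there is a polynomial objective on which SVRG and SARAH stay bounded and, with probability close to one, do not converge.

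**Keywords:** variance reduction, nonconvex optimization, KŁ inequality, almost sure convergence.

## 1 Introduction

Many learning problems minimize an average of nonconvex losses plus a regularizer. Variance-reduced methods [8, 12, 14, 16] solve them by sampling a few examples or clients per step and correcting the sampled gradient with stored information. Their usual guarantee is that the stationarity measure tends to zero. This does not imply that the trained model settles down, because the critical points may form a continuum.

For deterministic methods, the KŁ inequality resolves the issue [1, 3]. The proof applies a concave power to the gap between the objective value and its limit, and uses that this gap is nonnegative. A variance-reduced method can fall below its limiting value and climb back infinitely often. The signed power is convex on negative gaps, so Jensen's inequality points the wrong way. This leads to the question:

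> *Do expected descent and the KŁ inequality imply that bounded iterates converge almost surely?*

We show that the answer is yes when $\nu+\theta<1$, and no in general when $\nu+\theta>1$. The positive result makes no assumption on the sign of the gap or on the type of the limit point. Its proof uses a Lyapunov function of two variables, the gap and the unspent error budget.

For proximal gradient methods with smoothness constant $L$ and variance constant $\mathcal V$ (Definition 3), the standard argument gives expected descent when the step size $\gamma$ satisfies $1/\gamma>L+2\sqrt{\mathcal V}$. We obtain convergence of the iterates when
$$1/\gamma>L+2\sqrt{\mathcal V/(1-\theta)}. \tag{1}$$
For SVRG with individually smooth components, the dependence on $1-\theta$ is only logarithmic.

Finally, we construct polynomial objectives on which SVRG and SARAH themselves fail to converge. They show that the last term of (1) is optimal up to an absolute constant.

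## 2 Related Work

**Deterministic and inexact descent.** Attouch, Bolte and Svaiter [3] derive convergence from sufficient descent, relative error and continuity conditions. Sun et al. [20] allow errors that decay at a prescribed rate. For inexact federated ADMM, Zhou and Li [23] and Zhu et al. [24] add the unspent error tolerance to the Lyapunov function, and [24] carries an error term in the relative error condition. We use the same bookkeeping. Their tolerances decay geometrically on every path, whereas our errors are controlled only in conditional expectation.

**Randomized and stochastic methods.** Almost sure finite length is known for randomized block methods with exact partial gradients [26], and Yang et al. [22] analyze a class of randomized methods under an error bound. For stochastic gradient methods with diminishing steps, see [9, 18, 21]. There the decay of the steps controls the noise. Dereich and Kassing [9] point out the difficulty caused by undershooting a critical value.

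**Expected descent.** Chouzenoux, Fest and Repetti [7] prove almost sure convergence under additional hypotheses on the trajectory, including that the values eventually stay above their limit. Theorem 1(b) below is of that type, and Theorem 1(a) needs no such hypothesis.

Driggs et al. [10] state a finite-length theorem for semialgebraic objectives and an abstract class of variance-reduced estimators. They apply the KŁ inequality to expected values, and their step size bound does not involve $\theta$. Our Theorem 5, with epoch length two, gives an estimator whose conditional mean squared error is at most $\sigma^2\|x_k-x_{k-1}\|^2$, for arbitrarily small $\sigma$, and whose iterates do not converge. A statement of that form therefore cannot hold for the whole class.

**Techniques.** Our Lyapunov function is in the style of Burkholder's method [6], and the error condition is a form of Lenglart domination [13]. Our polynomial example uses the fact that multiplicative noise can return an iterate to an unstable critical point, as observed by Ziyin et al. [25].

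## 3 Preliminaries

### 3.1 Notations

| Notation | Description |
|---|---|
| $F:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ | objective |
| $\partial F$ | limiting subdifferential; $x$ is critical if $0\in\partial F(x)$ |
| $d_k=\lVert x_{k+1}-x_k\rVert$ | step length |
| $\mathbb E_k$ | expectation given $\mathcal F_k$, the history up to and including step $k$ |
| $u_+,\ u_-$ | $\max\{u,0\}$ and $\max\{-u,0\}$ |

The letter $C$ denotes constants that do not depend on $k$.

### 3.2 The KŁ Inequality

**Definition 1 (Exponent).** $F$ has *exponent* $\theta\in[1/2,1)$ at $\bar x\in\operatorname{dom}F$ if there are $C,\eta>0$ such that
$$|F(x)-F(\bar x)|^\theta\le C\operatorname{dist}(0,\partial F(x))$$
whenever $\|x-\bar x\|<\eta$ and $|F(x)-F(\bar x)|<\eta$.

This is the two-sided form of the inequality. A real analytic function has a common exponent on each compact set [15]. A lower semicontinuous semialgebraic function has a common exponent on its whole domain [5].

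### 3.3 Variance-Reduced Methods

Let $F=f+r$ with $f=\frac1n\sum_{i=1}^nf_i$. Starting from $x_0\in\operatorname{dom}r$, choose measurably
$$x_{k+1}\in\operatorname*{argmin}_x\Big\{r(x)+\langle g_k,x\rangle+\tfrac1{2\gamma}\|x-x_k\|^2\Big\}. \tag{2}$$
Let $I_k$ consist of $\beta$ independent uniform indices, and let $f_{I_k}$ be the average of the sampled components. We consider four estimators $g_k$.

- **SVRG** with epoch length $m$: $g_k=\nabla f_{I_k}(x_k)-\nabla f_{I_k}(\tilde x)+\nabla f(\tilde x)$, where $\tilde x=x_{m\lfloor k/m\rfloor}$.
- **SARAH** with epoch length $m$: $g_k=\nabla f(x_k)$ if $m$ divides $k$, and $g_k=g_{k-1}+\nabla f_{I_k}(x_k)-\nabla f_{I_k}(x_{k-1})$ otherwise.
- **PAGE**: as SARAH, except that for $k\ge1$ the full gradient is used with probability $1/m$.
- **SAGA**: $g_k=\frac1\beta\sum_{i\in I_k}(\nabla f_i(x_k)-\alpha_i^k)+\frac1n\sum_i\alpha_i^k$. The table is updated by $\alpha_i^{k+1}=\nabla f_i(x_k)$ for $i\in I_k$, and its other entries are kept.

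We write $e_k=g_k-\nabla f(x_k)$.

## 4 Proposed Framework

### 4.1 Problem Formulation

**Definition 2 (Stochastic descent sequence).** Let $x_0\in\operatorname{dom}F$ and $Z_0\ge0$ be given. Suppose that $x_{k+1}$ and the finite nonnegative variables $Z_{k+1},\Delta_k,\xi_k,V_k$ are $\mathcal F_k$-measurable. Put $\Phi_k=F(x_k)+Z_k$. We call $(x_k)$ a *stochastic descent sequence with gain* $\nu\in[0,1)$ if, for a constant $b$, the following hold almost surely.

- **(H1) Descent with error:** $\Phi_{k+1}\le\Phi_k-\Delta_k+\xi_k$.
- **(H2) Relative error:** $d_k^2+\operatorname{dist}(0,\partial F(x_{k+1}))^2+Z_{k+1}+V_k\le b(\Delta_k+\xi_k)$.
- **(H3) Error budget:** $\mathbb E_k[\xi_{k+1}+V_{k+1}]\le V_k+\nu\Delta_k$.
- **(H4) Continuity:** if a subsequence of $(x_k)$ tends to $\bar x$, then its objective values tend to $F(\bar x)$.

Here $\xi_k$ is the current error, $V_k$ is the budget left for later errors, and $Z_k$ is an optional memory term. Taking $\xi_k=V_k=Z_k=0$ and $\Delta_k=ad_k^2$ gives the deterministic setting of [3].

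### 4.2 The Variance Constant

**Definition 3.** An estimator has *variance constant* $\mathcal V$ if there are $\mathcal F_k$-measurable variables $S_k\ge\|e_k\|^2$ and $0\le U_k\le CS_k$ such that
$$\mathbb E_k[S_{k+1}+U_{k+1}]\le U_k+\mathcal Vd_k^2 .$$

### 4.3 Discussion

The following heuristic explains the threshold and is not used in the proofs. Suppose that the value is $\delta$ below a critical level. Descending by a further $\mathrm d\delta$ earns an error budget $\nu\,\mathrm d\delta$. This pays for a jump back to the level with probability $\nu\,\mathrm d\delta/\delta$. An excursion that starts at depth $\delta$ therefore escapes with probability about $\delta^\nu$.

The KŁ inequality allows the same excursion to travel a distance of about $\delta^{1-\theta}$. If $\nu>1-\theta$, there are depths $\delta_j$ with $\sum_j\delta_j^\nu<\infty$ and $\sum_j\delta_j^{1-\theta}=\infty$. The iterates can then travel infinitely far without escaping.

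## 5 Convergence Analysis

### 5.1 Main Assumptions

Assumption 1 holds throughout. Assumption 2 is used only for iteration (2).

**Assumption 1.** $F$ is proper, lower semicontinuous and bounded below.

**Assumption 2.** The function $r$ is proper, lower semicontinuous and bounded below, and each $f_i$ is $C^1$. On a convex set $\mathcal X\supseteq\operatorname{dom}r$, the gradient $\nabla f$ is $L$-Lipschitz and
$$\frac1n\sum_{i=1}^n\|\nabla(f_i-f)(x)-\nabla(f_i-f)(x')\|^2\le\sigma^2\|x-x'\|^2 .$$

We call a sample path **$\theta$-regular** if it is bounded and $F$ has exponent $\theta$ at each of its cluster points. For semialgebraic $F$, there is one $\theta$ for which all bounded paths are $\theta$-regular.

### 5.2 Global Convergence

Fix $s\in(\nu,1)$. Choose $\lambda>1$ with $\bar\nu:=\lambda\nu<s$, and then $t\in(0,1]$ with
$$\kappa:=1-\bar\nu-(1-s)(1+t)>0 .$$
Put $D_k=\Delta_k+(\lambda-1)\xi_k$ and $B_k=\lambda(\xi_k+V_k)$. Our Lyapunov function is
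$$W(u,B)=\inf_{\mu>0,\ \mu\ge tu_-}\big\{(1-s)\mu^s+s\mu^{s-1}(u+B)\big\},\qquad u\in\mathbb R,\ B\ge0. \tag{3}$$
It equals $(u+B)^s$ when $u+B\ge tu_-$. Otherwise it follows a tangent of the power function, and the point of tangency moves with the depth $u_-$ of the undershoot.

In Lemmas 1–2 and Theorems 1 and 3, $(x_k)$ is a stochastic descent sequence with gain $\nu$.

**Lemma 1 (Subsequential convergence).** Almost surely, $\sum_kD_k<\infty$ and $F(x_k)$ has a finite limit $\ell$. These two conclusions do not need (H4). Moreover, every cluster point is critical and has value $\ell$.

**Lemma 2 (Weighted descent).** There is $c_1>0$ such that, for every $c\in\mathbb R$,
$$\mathbb E_kW(\Phi_{k+1}-c,B_{k+1})\le W(\Phi_k-c,B_k)-\frac{c_1D_k}{(|\Phi_{k+1}-c|+D_k)^{1-s}} .$$
The last term is read as zero when $D_k=0$.

**Theorem 1 (Convergence of the iterates).** Almost surely, a $\theta$-regular path has finite length and converges to a critical point if either of the following holds:

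- **(a)** $\nu+\theta<1$;
- **(b)** $F(x_k)\ge\ell$ for all large $k$, as happens when all cluster points are local minimizers.

To apply this to iteration (2), we need the variance constants.

**Lemma 3.** Under Assumption 2, the following are variance constants, where $\rho=1-(1-1/n)^\beta$.

| SARAH and PAGE | SVRG | SAGA |
|---|---|---|
| $m\sigma^2/\beta$ | $2m^2\sigma^2/\beta$ | $8(L^2+\sigma^2)/(\beta\rho^2)$ |

**Theorem 2 (Variance-reduced methods).** Suppose that Assumption 2 holds and the estimator has variance constant $\mathcal V$.

- **(a)** If $1/\gamma>L+2\sqrt{\mathcal V}$, then (2) generates a stochastic descent sequence with gain $\nu=4\mathcal V/(1/\gamma-L)^2$.
- **(b)** If (1) holds, then almost surely a $\theta$-regular path has finite length and converges to a critical point.
- **(c)** Suppose that each $\nabla(f_i-f)$ is $\sigma$-Lipschitz on $\mathcal X$. For SVRG, with $\mathcal V=2m^2\sigma^2/\beta$, the conclusion of (b) also holds if
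$$1/\gamma>L+4\sqrt{\mathcal V\log\tfrac{e}{1-\theta}}.$$

A polynomial of degree $D\ge2$ on $\mathbb R^N$ has an exponent for which the logarithm in (c) is $O(N\log D)$ [27].

### 5.3 Convergence Rate

**Theorem 3 (Summability).** Let $p^*=2-(1-\nu)/\theta$. Almost surely, a $\theta$-regular path satisfies
$$\sum_k\big(d_k^p+\operatorname{dist}(0,\partial F(x_{k+1}))^p\big)<\infty\qquad\text{for every }p>p^*.$$
If also $F(x_k)\ge\ell$ for all large $k$, this holds for every $p>2-1/\theta$.

In particular, only $O(\varepsilon^{-p})$ iterates fail to be $\varepsilon$-stationary, with a constant that depends on the path. At $\nu=0$, the value $p^*=2-1/\theta$ agrees with the deterministic rates of [2]. As $\nu\to1$, only square summability remains.

## 6 Counterexamples

### 6.1 Sharpness of the Threshold

**Theorem 4.** Let $\theta\in[1/2,1)$ be rational, let $\nu\in(0,1)$, and let $0<p<p^*$. There are a semialgebraic $F$ on $\mathbb R^3$, with exponent $\theta$ on its whole domain, and a bounded stochastic descent sequence with gain $\nu$, such that $\sum_kd_k^p=\infty$ with probability at least $1/2$.

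If $\nu+\theta>1$, the example with $p=1$ fails to converge with probability at least $1/2$.

### 6.2 Nonconvergence of SVRG and SARAH

We normalize $L=1$. Other values follow by scaling.

**Theorem 5.** There is an absolute constant $C_*$ with the following property. Let $\gamma\in(0,1]$ and $\varepsilon>0$, and let $m,n\ge2$ be integers. There are a compact box $\mathcal X\subset\mathbb R^5$, a starting point $x_0$, and components $f_1,\dots,f_n$ such that, with $r$ the indicator of $\mathcal X$:

- **(a)** $f$ is a polynomial, and Assumption 2 holds with $L=1$ and $\sigma=C_*/(\gamma^2\sqrt n)$.
- **(b)** $F$ has exponent $\theta=1-1/(40mn)$ at every interior point of $\mathcal X$.
- **(c)** For both SVRG and SARAH, with step size $\gamma$, epoch length $m$ and $\beta=1$, the following has probability at least $1-\varepsilon$: the iterates stay in a compact subset of the interior of $\mathcal X$ and do not converge.

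For fixed $\gamma$ and $m$, taking $n$ large makes $\sigma$ arbitrarily small. Hence no positive step size chosen from $L$, $\sigma>0$ and $m$ alone guarantees convergence.

Next take SARAH with $\gamma=1/2$ and $m=2$. Then $1/\gamma-L=1$ and $\mathcal V/(1-\theta)=2560\,C_*^2$ for every $n$. Thus (1) ceases to be sufficient if its constant $2$ is replaced by a small enough absolute constant.

## 7 Conclusions and Future Work

Expected descent and the KŁ inequality give almost sure convergence of bounded iterates when $\nu+\theta<1$, and need not do so when $\nu+\theta>1$. The failure occurs for SVRG and SARAH on polynomial objectives.

We have not decided the boundary case $\nu+\theta=1$. Also, the components in Theorem 5 are similar only in mean square, and only their average is a polynomial. Whether the step size must depend on $\theta$ when the components are individually smooth remains open.

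# Appendix

Appendix A proves the convergence results. Appendix B constructs the counterexamples.

## A Convergence

### A.1 Some Useful Properties

We use three published results.

**Supermartingale convergence [19].** If $X_k,A_k\ge0$ are finite and adapted, and $\mathbb E_kX_{k+1}\le X_k-A_k$, then almost surely $X_k$ converges and $\sum_kA_k<\infty$.

**Vector Hoeffding inequality [17].** If $X_i$ are independent centered Euclidean vectors with $\|X_i\|\le c_i$, then $\mathbb P(\|\sum_iX_i\|^2\ge\tau)\le2\exp(-\tau/(2\sum_ic_i^2))$.

**Whitney–Glaeser extension [4, 11].** Let $E\subset\mathbb R^N$ and $P:E\to\mathbb R^N$. Suppose that, for all $x,x'\in E$,
$$\|P(x)-P(x')\|\le A\|x-x'\|,\qquad|\langle P(x),x-x'\rangle|\le A\|x-x'\|^2. \tag{4}$$
Then there is $\phi\in C^1(\mathbb R^N)$ with $\phi=0$ and $\nabla\phi=P$ on $E$. Its gradient is $c_NA$-Lipschitz, where $c_N$ depends only on $N$.

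**Lemma 4.** The function $W$ in (3) has the following properties.

- **(i)** It is concave and nondecreasing in $B$.
- **(ii)** $W(u+J,B-J)\le W(u,B)$ for $0\le J\le B$.
- **(iii)** For $D>0$ and $0\le\nu'\le\bar\nu$,
$$W(u-D,B+\nu'D)\le W(u,B)-s\kappa D(|u|+B+D)^{s-1}.$$
In particular, $W$ is nondecreasing in $u$.
- **(iv)** $W(u,B)\ge-st^{s-1}u_-^s$.

*Proof.* For (i), $W(u,\cdot)$ is an infimum of increasing affine functions. For (ii), the sum $u+B$ is unchanged and the constraint on $\mu$ is relaxed.

The $\mu$-derivative of the expression in (3) is $s(1-s)\mu^{s-2}(\mu-u-B)$. For $(u,B)\ne(0,0)$, the infimum is therefore attained at
$$\mu=\max\{u+B,\ tu_-\}>0 .$$
Also $W(0,0)=0$. Since $|u+B|\le\mu/t$, the function $W$ is continuous. For $u<0$ we have $W\ge-s\mu^{s-1}u_-\ge-st^{s-1}u_-^s$, and for $u\ge0$ we have $W\ge0$. This proves (iv).

For (iii), let $(u_\tau,B_\tau)=(u-\tau,B+\nu'\tau)$ and $\psi(\tau)=W(u_\tau,B_\tau)$ for $\tau\in[0,D]$. The function $\psi$ is continuous, and it is differentiable outside a finite set. Let $\mu$ be the minimizer at $(u_\tau,B_\tau)$.

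Where $\mu=u_\tau+B_\tau$, we have $\psi'=-s(1-\nu')\mu^{s-1}$. Where $\mu=-tu_\tau>u_\tau+B_\tau$, we have
$$\psi'=-s(1-\nu')\mu^{s-1}+s(1-s)\mu^{s-2}\,t(\mu-u_\tau-B_\tau),$$
and $t(\mu-u_\tau-B_\tau)\le t\mu-tu_\tau=(1+t)\mu$. In both cases $\psi'\le-s\kappa\mu^{s-1}$. Since $\mu\le|u|+B+D$, the mean value theorem gives (iii). ∎

### A.2 Proofs of Lemmas 1 and 2

Conditions (H1)–(H3) give
$$\Phi_{k+1}+D_k\le\Phi_k+\lambda\xi_k,\qquad\mathbb E_kB_{k+1}\le\lambda V_k+\bar\nu D_k, \tag{5}$$
$$d_k^2+\operatorname{dist}(0,\partial F(x_{k+1}))^2+Z_{k+1}+B_k\le CD_k. \tag{6}$$

*Proof of Lemma 1.* Adding the inequalities in (5) yields
$$\mathbb E_k[\Phi_{k+1}+B_{k+1}]\le\Phi_k+B_k-(1-\bar\nu)D_k.$$
Since $\Phi_k\ge\inf F$, almost surely $\Phi_k+B_k$ converges and $\sum_kD_k<\infty$. By (6), $Z_k$ and $B_k$ tend to zero, so $F(x_k)$ converges.

Also $\operatorname{dist}(0,\partial F(x_k))\to0$. Condition (H4) and the closedness of the limiting subdifferential give the claim about cluster points. ∎

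*Proof of Lemma 2.* Put $u_k=\Phi_k-c$, and recall that $u_{k+1}$ is $\mathcal F_k$-measurable. Jensen's inequality, (5), and Lemma 4(i) and (iii) give
$$\begin{aligned}
\mathbb E_kW(u_{k+1},B_{k+1})&\le W(u_{k+1},\lambda V_k+\bar\nu D_k)\\
&\le W(u_{k+1}+D_k,\lambda V_k)-s\kappa D_k\big(|u_{k+1}|+2D_k+\lambda V_k\big)^{s-1}.
\end{aligned}$$
By (5), monotonicity in $u$, and Lemma 4(ii),
$$W(u_{k+1}+D_k,\lambda V_k)\le W(u_k+\lambda\xi_k,\lambda V_k)\le W(u_k,B_k).$$
Finally, $\lambda V_k\le CD_k$ by (6). ∎

### A.3 Proofs of Theorems 3 and 1

**The limit lies in a fixed countable set.** Let $\mathcal C$ be the set of critical points at which $F$ has exponent $\theta$. For $\bar x\in\mathcal C$, Definition 1 shows that every critical $x$ with $(x,F(x))$ near $(\bar x,F(\bar x))$ has $F(x)=F(\bar x)$. Countably many such neighborhoods cover the graph of $F$ over $\mathcal C$. Hence $F(\mathcal C)$ is countable. By Lemma 1, almost surely $\ell\in F(\mathcal C)$ on $\theta$-regular paths.

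**A weighted sum is finite.** Fix $c\in F(\mathcal C)$. By Lemma 4(iv), $W(\Phi_k-c,B_k)$ is bounded below by a constant. Lemma 2 and supermartingale convergence give, almost surely,
$$\sum_kD_k\big(|\Phi_{k+1}-c|+D_k\big)^{s-1}<\infty. \tag{7}$$
Outside one null set, this holds for all $c\in F(\mathcal C)$ and all rational $s\in(\nu,1)$. We may therefore take $c=\ell$.

**Applying the KŁ inequality.** On a $\theta$-regular path, finitely many neighborhoods from Definition 1 cover the cluster set. For large $k$, Definition 1 and (6) then give
$$|\Phi_{k+1}-\ell|+D_k\le|F(x_{k+1})-\ell|+CD_k\le CD_k^{1/(2\theta)},$$
where $C$ may depend on the path. By (7),
$$\sum_kD_k^{p/2}<\infty\qquad\text{for }p=2-\frac{1-s}\theta .$$
Use (6) and let $s$ decrease to $\nu$. This proves the first claim of Theorem 3.

**Paths that do not undershoot.** Now take any $s\in(0,1)$ and any $\lambda>1$ with $\bar\nu=\lambda\nu<1$. Relations (5) and (6) still hold. Fix $c$ and $k_0$, and let $\mathbf 1_k$ indicate that $u_j=\Phi_j-c\ge0$ for all $k_0\le j\le k$. Then $\mathbf 1_{k+1}$ is $\mathcal F_k$-measurable.

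Put $Y_k=u_{k+1}+\lambda V_k+D_k$, so that $Y_k\le u_k+B_k$ by (5). When $\mathbf 1_{k+1}=1$, concavity gives
$$\mathbb E_k(u_{k+1}+B_{k+1})^s\le\big(Y_k-(1-\bar\nu)D_k\big)^s\le(u_k+B_k)^s-s(1-\bar\nu)D_kY_k^{s-1}.$$
Apply supermartingale convergence to $\mathbf 1_k(u_k+B_k)_+^s$, $k\ge k_0$. Since $Y_k\le C(|u_{k+1}|+D_k)$, relation (7) holds almost surely on the event that $u_k\ge0$ for all $k\ge k_0$. Take a countable union over $c$, $k_0$ and rational $s$, and repeat the preceding paragraph with $s$ decreasing to $0$. This completes the proof of Theorem 3.

**Theorem 1.** We have $p^*<1$ exactly when $\nu+\theta<1$, and we always have $2-1/\theta<1$. In both cases Theorem 3 applies with $p=1$, and the limit is critical by Lemma 1. If all cluster points are local minimizers, then $F\ge\ell$ on a neighborhood of the cluster set. That neighborhood contains $x_k$ for all large $k$. ∎

### A.4 Proof of Lemma 3

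Let $j_k=m-1-(k\bmod m)$ be the number of steps left in the epoch.

**SARAH.** If $j_k\ge1$, then $\mathbb E_k\|e_{k+1}\|^2\le\|e_k\|^2+\sigma^2d_k^2/\beta$. If $j_k=0$, then $e_{k+1}=0$. Take $S_k=\|e_k\|^2$ and $U_k=j_kS_k$.

**PAGE.** Here $\mathbb E_k\|e_{k+1}\|^2\le(1-\frac1m)(\|e_k\|^2+\sigma^2d_k^2/\beta)$. Take $S_k=\|e_k\|^2$ and $U_k=(m-1)S_k$.

**SVRG.** Put
$$\Upsilon_k=\frac{m\sigma^2}\beta\sum_{l=m\lfloor k/m\rfloor}^{k-1}d_l^2,\qquad H_k=(j_k+1)\Upsilon_k .$$
By the Cauchy–Schwarz inequality, $\sigma^2\|x_k-\tilde x\|^2/\beta\le\Upsilon_k$. Hence $\mathbb E_k\|e_{k+1}\|^2\le\Upsilon_{k+1}$. With $\mathcal V=2m^2\sigma^2/\beta$,
$$H_{k+1}=j_k\Big(\Upsilon_k+\frac{m\sigma^2}\beta d_k^2\Big)\le H_k-\Upsilon_k+\frac{\mathcal V}2d_k^2. \tag{8}$$
Take $S_k=\|e_k\|^2+\Upsilon_k$ and $U_k=2(H_k-\Upsilon_k)$. Then $\mathbb E_k[S_{k+1}+U_{k+1}]\le2H_{k+1}\le U_k+\mathcal Vd_k^2$.

**SAGA.** Put
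$$Q_k=\frac1{n\beta}\sum_i\|\nabla f_i(x_k)-\alpha_i^{k+1}\|^2,\qquad Q_k'=\frac1{n\beta}\sum_i\|\nabla f_i(x_{k+1})-\alpha_i^{k+1}\|^2 .$$
Then $\mathbb E_k\|e_{k+1}\|^2\le Q_k'$ and $\mathbb E_kQ_{k+1}=(1-\rho)Q_k'$. Young's inequality gives
$$Q_k'\le(1+\tfrac\rho2)Q_k+(1+\tfrac2\rho)\tfrac{L^2+\sigma^2}\beta d_k^2 .$$
Take $S_k=\|e_k\|^2+Q_k$ and $U_k=4Q_k/\rho$. Then
$$\mathbb E_k[S_{k+1}+U_{k+1}]\le\frac4\rho\Big(1-\frac\rho2\Big)Q_k'\le U_k+\frac{8(L^2+\sigma^2)}{\beta\rho^2}d_k^2. \qquad∎$$

### A.5 Proof of Theorem 2

Put $a=(1/\gamma-L)/4$. Comparing $x_{k+1}$ with $x_k$ in (2) and using smoothness gives
$$F(x_{k+1})\le F(x_k)-2ad_k^2+\|e_k\|d_k\le F(x_k)-ad_k^2+\frac{\|e_k\|^2}{4a}. \tag{9}$$
The optimality condition for (2) gives
$$\operatorname{dist}(0,\partial F(x_{k+1}))\le(L+1/\gamma)d_k+\|e_k\|. \tag{10}$$

**Parts (a) and (b).** Take $Z_k=0$, $\Delta_k=ad_k^2$, $\xi_k=S_k/(4a)$ and $V_k=U_k/(4a)$. By (9), (10) and Definition 3, conditions (H1)–(H3) hold with $\nu=\mathcal V/(4a^2)$.

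By Lemma 1, $d_k\to0$ and $e_k\to0$ almost surely. Suppose that $x_{k+1}\to\bar x$ along a subsequence. By (2),
$$r(x_{k+1})\le r(\bar x)+\langle g_k,\bar x-x_{k+1}\rangle+\tfrac1{2\gamma}\|\bar x-x_k\|^2 .$$
The last two terms tend to zero along the subsequence. Together with lower semicontinuity, this gives (H4) and proves (a). Condition (1) says that $\nu<1-\theta$, so (b) follows from Theorem 1.

**Part (c).** Let $\Gamma=\log\frac e{1-\theta}\ge1$. The step size condition gives $\Gamma\mathcal V\le a^2$. With $\Upsilon_k$ and $H_k$ as in (8), put $X_k=(\|e_k\|^2-2\Gamma\Upsilon_k)_+$. Integrating the vector Hoeffding inequality gives
$$\mathbb E_kX_{k+1}\le4e^{-\Gamma}\Upsilon_{k+1}.$$
Take
$$Z_k=\frac{\Gamma H_k}a,\qquad\Delta_k=\frac a2d_k^2+\frac{\Gamma\Upsilon_k}{2a},\qquad\xi_k=\frac{X_k}{4a},\qquad V_k=\frac{e^{-\Gamma}(H_k-\Upsilon_k)}a .$$
Since $\|e_k\|^2\le2\Gamma\Upsilon_k+X_k$, relations (8) and (9) give (H1), and relations (8) and (10) give (H2). Condition (H4) follows as before. Finally,
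$$\mathbb E_k[\xi_{k+1}+V_{k+1}]\le\frac{e^{-\Gamma}H_{k+1}}a\le V_k+e^{-\Gamma}\frac{\mathcal V}{2a}d_k^2\le V_k+e^{-\Gamma}\Delta_k .$$
The gain is $e^{-\Gamma}<1-\theta$, so Theorem 1 applies. ∎

## B Counterexamples

### B.1 Proof of Theorem 4

Let $q=1/(1-\theta)\ge2$. The condition $p<p^*$ means that $1-(2-p)\theta<\nu$. Choose $\epsilon\in(0,1)$ and $\alpha$ such that
$$\max\{0,\ 1-(2-p)\theta\}<\alpha<\nu_1:=\frac{\nu}{(1+2\epsilon)^2}.$$

**The function.** Define
$$F(z,w,v)=(1+\epsilon)w-z^q\quad\text{if }0\le z\le1\text{ and }w\in\{0,z^q\},$$
and $F=+\infty$ elsewhere. It is semialgebraic and continuous on its closed domain, so (H4) is automatic.

Write $\delta=z^q$, so that $z^{q-1}=\delta^\theta$. The *lower sheet* $w=0$ has $F=-\delta$, and the *upper sheet* $w=z^q$ has $F=\epsilon\delta$. For $0<z<1$, the quantity $\operatorname{dist}(0,\partial F)$ is the slope of $F$ along the sheet. It lies between a positive multiple of $\delta^\theta$ and $q\delta^\theta$.

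This proves Definition 1 at points with $z=0$. Near any other point, the slope is bounded below wherever the value differs. Hence $F$ has exponent $\theta$ on its whole domain.

**The moves.** Set $a=\epsilon/(1+q)^2$, $\Delta_k=ad_k^2$ and $Z_k=V_k=0$. We use four moves, and $\xi=0$ except in a jump. Below, $d$ is the length of the move.

1. *Slide out*, on the lower sheet with $0<\delta\le1/2$. Replace $\delta$ by $\delta^+=\delta+a\delta^{2\theta}$. Then $z$ changes by at most $a\delta^\theta/q$. Change $v$ so that $d=\delta^\theta$; this moves $v$ by at least $d/2$. The value falls by exactly $ad^2$, and the new slope is at most $2qd$.
2. *Jump* to the upper sheet with $z$ and $v$ fixed, and set $\xi=(1+2\epsilon)\delta$. The value rises by $(1+\epsilon)\delta$, and $ad^2=a\delta^2\le\epsilon\delta$. The squared new slope is at most $q^2\xi$.
3. *Slide in*, on the upper sheet. Replace $z$ by $z^+=z-z^{q-1}/2$. The value falls by at least $2\epsilon(z-z^+)^2\ge ad^2$, and the new slope is at most $2qd$.
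4. *Drop* to the lower sheet with $z$ fixed, changing $v$ by $\pm z^{q-1}$. The value falls by $(1+\epsilon)\delta\ge2a\delta\ge ad^2$, and the new slope is at most $qd$.

Each move satisfies (H1) and (H2) with a common constant $b$. Choose the signs so that $v$ starts at $0$, increases until $v\ge1$, then decreases until $v\le0$, and so on. The sequence is then bounded.

**The process.** Let $\delta_j=j^{-1/\alpha}$ for $j\ge j_0$, where $j_0$ is large. Cycle $j$ starts on the lower sheet with $0<\delta\le\delta_j$ and slides out. After each slide that ends at $\delta^+\ge2\delta_j$, the next move is a jump with probability
$$\frac{\nu(\delta^+-\delta)}{(1+2\epsilon)\delta^+}\ \ge\ \nu_1\log\frac{\delta^+}\delta .$$
The inequality uses $\delta^+\le(1+a)\delta$. The slide has $\Delta_k=\delta^+-\delta$, so this probability gives (H3) with equality. After every other move, the next error is zero, so (H3) holds there too. Following a jump, the process slides in until $\delta\le\delta_{j+1}$, drops, and starts cycle $j+1$.

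The cycle *fails* if a slide ends at $\delta^+>1/2$ and is not followed by a jump. The process then moves to the minimizer $(1,0,v)$ and stays there. This move also satisfies (H1) and (H2), since $1-z^q\ge a(1-z)^2$ and the new point is critical.

**The estimates.** The logarithms above telescope, so cycle $j$ fails with conditional probability at most $(4\delta_j)^{\nu_1}$. Since $\nu_1>\alpha$, these bounds sum to at most $1/2$ when $j_0$ is large.

Each slide out that starts from $\delta<2\delta_j$ satisfies
$$d^p=\delta^{(p-2)\theta}\,\frac{\delta^+-\delta}a\ge(2\delta_j)^{(p-2)\theta}(\delta^+-\delta).$$
Together, these slides increase $\delta$ by at least $\delta_j$. Cycle $j$ therefore contributes at least $\delta_j^{1-(2-p)\theta}/4\ge1/(4j)$ to $\sum_kd_k^p$. If no cycle fails, the sum diverges.

If $\nu+\theta>1$, then $p^*>1$ and we may take $p=1$. When no cycle fails, $v$ travels an infinite distance and so crosses $[0,1]$ infinitely often. ∎

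### B.2 Proof of Theorem 5

We first build a nonconvergent route made of exact gradient steps, interrupted by very small gaps. We then choose components whose sampling noise bridges every gap with high probability.

Fix $\gamma,m,n$ and put $M=8mn$. Write $x=(\mathbf u,y)$ with $\mathbf u=(z,v,w_1,w_2)$. Define
$$f(x)=h(\mathbf u)-\frac{y^2}2,\qquad h=h_1+h_2,$$
$$h_1=\sum_{i=1}^2(w_i^2-z^{2M})^2,\qquad h_2=z^{4M}(w_1+vw_2).$$
The box is
$$\mathcal X=\{|z|\le\varrho,\ |v|\le\tfrac12,\ |w_1|,|w_2|\le\varrho^M,\ |y|\le2\}.$$
We first choose $\varrho$ small and later choose $j_0$ large. Constants in $O(\cdot)$ and $\asymp$ may depend on $\gamma,m,n$. The Hessian of $h$ tends to zero uniformly on the box as $\varrho\to0$, so we may take $L=1$.

The exact gradient steps for $h$ and $f$ are
$$G(\mathbf u)=\mathbf u-\gamma\nabla h(\mathbf u),\qquad\hat G(\mathbf u,y)=(G(\mathbf u),(1+\gamma)y).$$
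Direct differentiation gives the identity
$$z\,\partial_zh+M\sum_iw_i\,\partial_{w_i}h=4Mh_1+5Mh_2. \tag{11}$$

**Step 1: four invariant valleys.** For $\tau\in\{\pm1\}^2$, let $\mathcal T_\tau$ be the set of $\mathbf u$ such that
$$0<z\le\varrho,\qquad|v|\le\tfrac12,\qquad\tau_iw_i\ge\tfrac12z^M,\qquad|\partial_{w_i}h|\le z^{5M-1}\quad(i=1,2).$$
We have $\partial_{w_i}h=4w_i(w_i^2-z^{2M})+O(z^{4M})$. This derivative changes sign between $w_i=\tau_iz^M/2$ and $w_i=2\tau_iz^M$, and it does not depend on the other $w$-coordinate. Hence each valley contains a point over every admissible $(z,v)$.

In a valley, the same formula gives $w_i^2-z^{2M}=O(z^{3M})$. Thus $w_i=\tau_iz^M(1+o(1))$ and $h_1=O(z^{6M})$ as $z\to0$. By (11) and the formula $\partial_vh=z^{4M}w_2$,
$$\partial_zh=5Mz^{5M-1}(\tau_1+v\tau_2+o(1)),\qquad\partial_vh=\tau_2z^{5M}(1+o(1)). \tag{12}$$

A step of $G$ from $\mathcal T_\tau$ therefore has length $O(z^{5M-1})$. Along that step,
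$$\partial_{w_i}^2h=(8+o(1))z^{2M},\qquad\partial_z\partial_{w_i}h=O(z^{3M-1}),\qquad\partial_v\partial_{w_i}h=O(z^{4M}),$$
and $\partial_{w_1}\partial_{w_2}h=0$. It follows that
$$|\partial_{w_i}h(G(\mathbf u))|\le(1-7\gamma z^{2M})z^{5M-1}+O(z^{8M-2})\le(1-6\gamma z^{2M})z^{5M-1}.$$
The new first coordinate is $z^+=z(1+O(z^{5M-2}))$, so the right side is at most $(z^+)^{5M-1}$. Also $\tau_iw_i^+=(1+o(1))(z^+)^M$. Consequently, $G(\mathbf u)\in\mathcal T_\tau$ as long as $z^+\le\varrho$ and $|v^+|\le1/2$.

**Step 2: the exponent.** Let $R=\max\{|z|,|w_1|^{1/M},|w_2|^{1/M}\}\le\varrho$. We claim that
$$\|\nabla h\|\ge\tfrac12R^{5M-1}\quad\text{on the box}. \tag{13}$$
Suppose that this fails at some point. Since $h$ is even in $z$, we may assume $z\ge0$. We have $|h_2|\le2R^{5M}$, so (11) gives $h_1=O(R^{5M})$. Hence $w_i^2=z^{2M}+o(R^{2M})$, which implies $z=(1+o(1))R$ and $|w_i|=(1+o(1))z^M$. The point then lies in a valley, and (12) gives $|\partial_zh|>R^{5M-1}$. This is a contradiction.

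By (13), $|h_2|\le4R\|\nabla h\|$. By (11), also $h_1\le CR\|\nabla h\|$. Using (13) again,
$$|h|\le CR\|\nabla h\|\le C\|\nabla h\|^{1/\theta},\qquad\theta=1-\frac1{5M}=1-\frac1{40mn}.$$
Since $y^2\le C|y|^{1/\theta}$ on the box, $|f|^\theta\le C\|\nabla f\|$ there. In particular, every critical point of $f$ in the box has value zero. Definition 1 is immediate at noncritical interior points, so (b) follows.

**Step 3: a nonconvergent route.** Put $\zeta_j=j^{-1/2}$ for even $j$ and $\zeta_j=(3j)^{-1/2}$ for odd $j$. The numbers $\zeta_j^{-2}$ are distinct integers, so
$$|\zeta_j-\zeta_{j'}|\ge\zeta_j^3/4\qquad(j'\ne j). \tag{14}$$

We define stages $j\ge j_0$. Stage $j$ starts at a point $\mathbf a_j\in\mathcal T_\tau$, where $\tau_1=1$ for odd $j$ and $\tau_1=-1$ for even $j$. The first stage starts with $z=\zeta_{j_0-1}$, $v=0$ and $\tau_2=-1$.

By (12), iterating $G$ moves $z$ monotonically toward $\zeta_j$. Let $T_j$ be the least multiple of $m$ at which $z$ has passed $\zeta_j$, and put $\mathbf b_j=G^{T_j}(\mathbf a_j)$. Reverse $\tau_2$ for the next stage if $-\tau_2v\ge1/4$ at $\mathbf b_j$, and keep it otherwise. Let $\mathbf a_{j+1}$ be a point of the next valley with the same $(z,v)$ as $\mathbf b_j$.

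During stage $j$ we have $z\asymp j^{-1/2}$, and the total change of $z$ is also of order $j^{-1/2}$. By (12), each step has $|v^+-v|\asymp z|z^+-z|$. Thus the stage moves $v$ in the direction $-\tau_2$ by an amount of order $1/j$. For large $j_0$, induction gives $|v|\le1/3$ throughout, so Step 1 applies at every step.

Since $\sum_j1/j=\infty$, the $v$-coordinate of $\mathbf a_j$ is at least $1/4$ infinitely often and at most $-1/4$ infinitely often. For large $j_0$ we also have
$$T_j\ge j,\qquad z(\mathbf b_j)=\zeta_j+O(\zeta_j^{5M-1}),\qquad\|\mathbf a_{j+1}-\mathbf b_j\|\le3\zeta_j^M. \tag{15}$$

**Step 4: bridging the gaps.** Define
$$\omega=\frac n{n-1},\qquad\Lambda=\omega(1+\gamma)^m,\qquad K_j=\Big\lceil\frac{2\log j}{\log\omega}\Big\rceil,$$
$$y_j=\Lambda^{-K_j},\qquad\eta_j=y_j(1+\gamma)^{-T_j},\qquad x_j^\star=(\mathbf a_j,\eta_j).$$
With $\chi=\log\Lambda/\log\omega$, we have $1\le\chi\le1+mn$. Hence $y_j\asymp j^{-2\chi}$ and $y_j\le j^{-2}$. By (15), $\eta_j$ decays faster than every power of $j$.

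The *slow points* of stage $j$ are $\hat G^l(x_j^\star)$ for $0\le l<T_j$. The next point of this orbit is $X_{j,0}=(\mathbf b_j,y_j)$. For $0\le i<K_j$, put
$$X_{j,i+1}=x_{j+1}^\star+\omega\big(\hat G^m(X_{j,i})-x_{j+1}^\star\big). \tag{16}$$
The *bridge points* of stage $j$ are $\hat G^l(X_{j,i})$ for $0\le i<K_j$ and $0\le l<m$. Those with $l=m-1$ are called *triggers*.

We first locate their $\mathbf u$-coordinates. Let $\epsilon_j=j^3\zeta_j^M$. On the ball of radius $\epsilon_j$ around $\mathbf a_{j+1}$, both $|w_i|$ and $z^M$ are $O(\epsilon_j)$, so $\|\nabla h\|=O(\epsilon_j^3)$. By induction using (15) and (16), every bridge point and its image under $\hat G$ satisfy
$$\|\mathbf u-\mathbf a_{j+1}\|\le\omega^{K_j}\big(3\zeta_j^M+O(K_j\epsilon_j^3)\big)\le8j^2\zeta_j^M\le\epsilon_j=o(y_j). \tag{17}$$
The last relation holds because $M/2-3>2+2mn\ge2\chi$. In particular, bridge points have $z=\zeta_j+o(j^{-2})$.

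For the $y$-coordinates, (16) reads $y^{(i+1)}=\Lambda y^{(i)}-(\omega-1)\eta_{j+1}$. Hence $|y^{(i)}-\Lambda^iy_j|\le\Lambda^i\eta_{j+1}$. Assign to the bridge point $\hat G^l(X_{j,i})$ the *nominal height*
$$Y=\Lambda^{i-K_j}(1+\gamma)^l\in[y_j,1].$$
Its actual height satisfies
$$|y-Y|\le Y\eta_{j+1}/y_j, \tag{18}$$
and $\eta_{j+1}/y_j$ decays faster than every power of $j$. Distinct nominal heights, even from different stages, differ by a factor of at least $1+\gamma$. The nominal height determines $l$ and $i-K_j$.

For large $j_0$, all slow and bridge points lie in a compact subset of the interior of $\mathcal X$.

**Step 5: the components.** Let $E$ be the set of all slow and bridge points. At a trigger $x$ of stage $j$, put
$$P(x)=\frac{\hat G(x)-x_{j+1}^\star}\gamma,$$
and put $P=0$ at all other points of $E$. By (17) and (18), a trigger satisfies
$$P(x)=\Big(\mathbf 0,\ \frac{1+\gamma}\gamma Y\Big)+o(y_j),\qquad\|P(x)\|\le\frac{3y}\gamma. \tag{19}$$

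Let $x$ be a trigger of stage $j$, and let $x'$ be another listed point, from stage $j'$. We claim that either $x'$ is a trigger of a different stage with the same nominal height, or
$$\|x-x'\|\ge\gamma y/3. \tag{20}$$
There are three cases to check.

- If $x'$ is a bridge point with a different nominal height, then (18) gives $|y-y'|\ge(\gamma/2-o(1))y$.
- If $x'$ is a slow point and $j'=j$, then $y'\le y_j/(1+\gamma)$ and $y\ge y_j$. This gives $y-y'\ge\gamma y/2$.
- Let $x'$ be a slow point with $j'\ne j$, and suppose that $\|x-x'\|<y/3$. Then $y'>y_j/2$ and $|z-z'|<y'\le y_{j'}\le j'^{-2}$. Since $z\asymp j^{-1/2}$ and $z'\asymp j'^{-1/2}$, we get $j\asymp j'$, and hence $y'\asymp y_{j'}$. So $x'$ is within $O(1)$ steps of $X_{j',0}$, and $z'=\zeta_{j'}+o(j'^{-2})$. Now (14) gives $|z-z'|>j'^{-2}$, a contradiction.

We next verify (4). For pairs covered by (20), relation (19) gives $\|P(x)\|\le9\gamma^{-2}\|x-x'\|$. The same bound holds for $P(x')$, either by symmetry or because it is zero. Hence (4) holds for these pairs with $A=18/\gamma^2$. It is trivial for pairs without a trigger.

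It remains to consider two triggers from different stages with the same nominal height. Put $J=\min\{j,j'\}$. By (14), $\|x-x'\|$ is at least a constant multiple of $J^{-3/2}$. By (18) and (19),
$$\|P(x)-P(x')\|=o(J^{-2}),\qquad|\langle P(x),x-x'\rangle|\le o(J^{-4})+o(J^{-2})\|x-x'\|.$$
So (4) holds with the same $A$ when $j_0$ is large. These separation bounds also show that no trigger coincides with another listed point, so $P$ is well defined.

The extension theorem gives $\phi$ with $\nabla\phi=P$ on $E$, whose gradient is $18c_5\gamma^{-2}$-Lipschitz. Set
$$f_1=f+\phi,\qquad f_i=f-\frac\phi{n-1}\quad(2\le i\le n).$$
Their average is $f$, and
$$\frac1n\sum_i\|\nabla(f_i-f)(x)-\nabla(f_i-f)(x')\|^2=\frac{\|\nabla\phi(x)-\nabla\phi(x')\|^2}{n-1}.$$
This proves (a) with $C_*=18\sqrt2\,c_5$.

**Step 6: running the methods.** Start either method at $x_0=x_{j_0}^\star$. Suppose that $\nabla\phi$ vanishes at the first point of the current epoch and at all points of that epoch before $x_k$. Then both estimators reduce to $g_k=\nabla f_i(x_k)$, where $i$ is the sampled index. In particular, the step is exact if $\nabla\phi(x_k)=0$ as well.

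From $x_j^\star$, both methods therefore follow the slow points and reach $X_{j,0}$ at the start of an epoch, because $m$ divides $T_j$. An epoch that starts at $X_{j,i}$ takes $m-1$ exact steps and reaches a trigger $x$. Its last step has two possible outcomes:
$$\begin{cases}\hat G(x)-\gamma P(x)=x_{j+1}^\star&\text{with probability }1/n,\\[2pt] \hat G(x)+\dfrac{\gamma P(x)}{n-1}=X_{j,i+1}&\text{with probability }1-1/n.\end{cases}$$
The projection onto $\mathcal X$ is inactive whenever the outcome belongs to $E$.

The conditional probability that none of the $K_j$ attempts reaches $x_{j+1}^\star$ is $\omega^{-K_j}\le j^{-2}$. Choose $j_0$ so large that also $\sum_{j\ge j_0}j^{-2}\le\varepsilon$. With probability at least $1-\varepsilon$, the iterates remain in $E$ and visit every $x_j^\star$. By Step 3, their $v$-coordinate is then at least $1/4$ infinitely often and at most $-1/4$ infinitely often. This proves (c). ∎
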